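# Multiclass Classification with a Fixed Potential: The Optimal Cover–Hart Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

A potential function classifier adds up the potentials of the training examples and predicts the class with the largest total. We determine how close such a classifier can come to the Bayes error when the potential does not change with the sample size. For any number of classes, the smallest factor by which its asymptotic error can be bounded in terms of the Bayes error, over all distributions, is

$$1+\max_{\lambda>0}\sum_{j\in\mathbb Z}2^{j-1}\lambda e^{-2^j\lambda}=1.72135\ldots$$

Thus no fixed potential is universally consistent, although an explicit one improves on the nearest neighbor factor 2. The lower bound extends to all deterministic rules satisfying the combination axiom of Gilboa and Schmeidler. Giving each example an independent random charge and range restores universal consistency, but no real-valued fixed potential, randomized or not, can guarantee a polynomial rate even for noisy intervals.

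*Keywords:* Multiclass classification, potential function rules, universal consistency, combination axiom, Cover–Hart inequality, Hilbert rule

## 1. Introduction

Electrical charges obey a superposition principle: each contributes the same potential however many others are present. The potential function rules (PFRs) of the 1960's [1, 3] brought this principle to pattern recognition. Teng, Chen, and Dang [17] returned to their simplest form, with one unit charge per example. They showed that a fixed potential suffices to recover the Bayes classifier when the class densities are band limited.

We ask what a fixed potential can achieve with no assumption on the distribution. The potential may be singular, signed, asymmetric, or dependent on the labels. Three lines of earlier work bear on this question.

### *1.1. Plug-In Decisions and the Smoothing Parameter*

Cover and Hart [5] bounded the asymptotic error of the nearest neighbor rule by twice the Bayes error. Stone [16] obtained universal consistency by letting the number of neighbors grow with the sample size. Kernel rules become universally consistent when their bandwidth shrinks suitably [8]. Both remedies abandon superposition, since the influence of an example is revised as data accumulate.

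### *1.2. Superposition and the Combination Axiom*

Superposition has a qualitative consequence: if two data sets each favor one class over another, so does their union. Gilboa and Schmeidler [11] made this *combination axiom* the basis of a theory of inductive inference. Together with further axioms, it yields an additive representation that includes kernel classification. Young [19] used the analogous property to characterize scoring rules in voting. Our lower bound needs no additive representation, and it shows that the axiom itself conflicts with universal consistency.

### *1.3. A Timeline of Rules without a Smoothing Parameter*

In 1998, Devroye, Györfi, and Krzyżak [7] proved that the Hilbert potential $\|x-y\|^{-d}$ is consistent whenever the observation has a density on $\mathbb R^d$. This is the closest earlier result. Mitra and Sire [13] derived logarithmic convergence rates for it, and Wang and Scott [18] extended it to Riemannian manifolds. Radhakrishnan, Belkin, and Uhler [14] identified singular kernel rules among the limits of wide and deep networks. Barzilai, Kornowski, and Shamir [2] showed how consistency fails for exponents other than $d$.

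These results concern particular families of potentials and regular distributions. To our knowledge, it was not known whether some other fixed potential is universally consistent.

### *1.4. An Overview of the Results*

- *A lower bound for all combination rules.* No such rule guarantees a factor below $1.72135\ldots$.
- *An optimal potential.* One explicit PFR attains this factor, in every dimension and for every number of classes.
- *The effect of randomization.* Random charges drawn from a fixed law give universal consistency, but a logarithmic barrier on the rate remains.

Section 2 sets up the problem. Sections 3, 4, and 5 present these results in turn, and Section 6 concludes. All proofs are in the Appendix.

## 2. Fixed Potentials and Combination Rules

### *2.1. Potential Function Rules*

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\ldots,K\}$, where $K\ge2$. Write $\mu$ for the law of $X$ and $\eta_k(x)=\Pr(Y=k\mid X=x)$. A training set $\mathcal S$ is a nonempty finite multiset of labeled points. We write unions of multisets additively, so $M\mathcal S$ consists of $M$ copies of $\mathcal S$. A *rule* assigns a label $g(x,\mathcal S)$ and is Borel measurable for each sample size.

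**Definition 1 (Fixed-Potential Rule).** *Given real Borel functions $\psi_k$, define the class potentials*

$$\phi_k(x,\mathcal S)=\sum_{(y,l)\in\mathcal S}\psi_k(x;y,l).$$

*The rule predicts the smallest $k$ that maximizes $\phi_k(x,\mathcal S)$.*

The usual choice is $\psi_k(x;y,l)=\psi(x,y)\mathbf 1\{l=k\}$. For this choice we also allow $\psi(x,x)=\infty$. Classes are then compared first by their numbers of examples located at $x$, and next by their remaining potentials.

**Definition 2 (Combination Rule).** *A two-valued rule is a combination rule if*

$$g(x,\mathcal S)=g(x,\mathcal T)=k\quad\Longrightarrow\quad g(x,\mathcal S+\mathcal T)=k.\tag{1}$$

*A multiclass rule $g$ is a combination rule if, for each pair $k\ne l$, some $\{k,l\}$-valued combination rule agrees with $g$ whenever $g\in\{k,l\}$.*

Every fixed-potential rule qualifies, as one sees by comparing $\phi_k$ with $\phi_l$. So does the nearest neighbor rule with a vote among equidistant neighbors.

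### *2.2. The Cover–Hart Factor*

Let $L_n(g)=\Pr[g(X,\mathcal S_n)\ne Y]$, where $\mathcal S_n$ consists of $n$ independent copies of $(X,Y)$. The Bayes error is $L^*=\mathbb E[1-\max_k\eta_k(X)]$. Define

$$\rho(g)=\inf\Big\{c:\ \limsup_{n\to\infty}L_n(g)\le cL^*\text{ for every distribution of }(X,Y)\Big\},$$

with $\inf\emptyset=\infty$. Universal consistency means $\rho(g)=1$. Our results involve the constant

$$\kappa=\max_{\lambda>0}\Theta(\lambda),\qquad \Theta(\lambda)=\sum_{j\in\mathbb Z}2^{j-1}\lambda e^{-2^j\lambda}.\tag{2}$$

The function $\Theta$ is familiar from the probability that the maximum of geometric random variables is unique [9]. It satisfies $\Theta(2\lambda)=\Theta(\lambda)$ and has the Fourier expansion

$$\Theta(\lambda)=\frac1{2\ln2}\sum_{m\in\mathbb Z}\Gamma\Big(1+\frac{2\pi im}{\ln2}\Big)\lambda^{-2\pi im/\ln2}.$$

The constant term is $0.7213475\ldots$. Since $|\Gamma(1+it)|^2=\pi t/\sinh\pi t$, the terms $m=\pm1$ have a combined amplitude of about $7.1\times10^{-6}$, and the others total less than $10^{-10}$. Hence $\kappa=0.72135\ldots$. The proofs use only the bounds $5/7<\kappa<0.74$.

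## 3. A Lower Bound for Combination Rules

**Theorem 1.** *For every combination rule $g$, at least one of the following holds.*

*(a) Some distribution with nonatomic $\mu$ has $L^*=0$ and $\limsup_nL_n(g)>0$.*

*(b) There are a nonatomic $\mu$ and labels $k\ne l$ with the following property. Let $0<\varepsilon\le10^{-4}$, and let $Y$ be independent of $X$, equal to $k$ with probability $\varepsilon$ and to $l$ otherwise. Then $L^*=\varepsilon$ and*

$$\limsup_{n\to\infty}L_n(g)\ge\varepsilon+\kappa\varepsilon(1-2\varepsilon).$$

*In particular, $\rho(g)\ge1+\kappa$.*

To learn a small noiseless class, a rule must let a nearby example outweigh many distant ones. The proof turns this necessity into a Cantor set on which single examples dictate the prediction, so that label noise is passed on to it. The measure in (b) cannot in general have a density, because the Hilbert rule is consistent for such measures [7].

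## 4. An Optimal Potential Function

Give each point of $\mathbb R^d$ a binary address by mapping each coordinate increasingly onto $(0,1)$ and interleaving the binary digits. Let $\Delta(x,y)$ be the length of the common prefix of two addresses. Define

$$\psi^*(x,y)=2^{\Delta(x,y)^2},\qquad\psi^*(x,x)=\infty.\tag{3}$$

**Theorem 2.** *Let $g^*$ be the PFR with potential (3). For every $d$, every $K$, and every distribution,*

$$\limsup_{n\to\infty}L_n(g^*)\le(1+\kappa)L^*.$$

**Corollary 1.** *The minimum of $\rho$ over fixed-potential rules and its minimum over combination rules both equal $1+\kappa$.*

The potential (3) benefits from ties. Several examples often share the largest value of $\Delta(x,\cdot)$, and their vote suppresses noise. The main step of the proof shows that, whatever $\mu$ is, the nearest neighbor in this sense is unique with asymptotic probability at most $\kappa$.

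Definitions 1 and 2 use only the Borel structure. Corollary 1 therefore holds on every uncountable standard Borel space.

## 5. Random Charges and Rates of Convergence

Now let each example receive a random mark when it is collected. The marks are i.i.d., independent of the data, and never revised. Potentials may depend on the marks, so superposition still holds for marked examples.

**Theorem 3.** *Let the marks $T_i$ be standard exponential, and put*

$$\phi_k(x,\mathcal S_n)=\sum_{i:Y_i=k}e^{T_i}\,\mathbf 1\{\|x-X_i\|\le T_i^{-1/d}\}.$$

*The rule that maximizes $\phi_k$ is universally consistent.*

Nothing in this rule depends on the sample size or on the order of the examples. Its consistency rests on a weak law for sums with barely infinite mean, the mechanism behind the Hilbert rule [7]. Here the marks supply the required tail for every $\mu$.

Such weak laws converge slowly, and a different potential cannot repair this.

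**Theorem 4.** *Let $K=2$ and consider any fixed-potential rule, with or without marks. There is a box $I\subset[0,1]^d$, possibly empty, such that for $X$ uniform on $[0,1]^d$ and $\eta_1=\frac14+\frac12\mathbf 1_I$,*

$$\sum_{n\ge1}\frac{L_n-L^*}{n}=\infty.$$

*In particular, $L_n-L^*$ is not $O((\ln n)^{-1-\gamma})$ for any $\gamma>0$.*

## 6. Conclusions

Deterministic superposition costs exactly a factor $1.72135\ldots$ over the Bayes error in the worst case. The cost comes from the combination axiom, so signed, asymmetric, or label-dependent potentials cannot reduce it. Random marks remove the asymptotic cost, but polynomial rates for noisy boxes remain out of reach of fixed potentials. We have not determined the optimal guarantee at each prescribed value of $L^*$.

## Appendix A.

A *Cantor set* is a nonempty, compact, totally disconnected subset of $\mathbb R$ without isolated points. A *piece* of it is a nonempty relatively clopen subset. Theorem 1 requires a special case of the partition theorems of Galvin and Blass [4], which we prove for completeness.

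**Lemma 1.** *Let $B,Z$ be Cantor sets. Let $c(x,y,z)\in\{0,1\}$ be locally constant on the triples with $x<y$ in $B$ and $z\in Z$. Then $c$ is constant on the triples from some Cantor sets $B'\subset B$ and $Z'\subset Z$.*

**Proof:** Call color $i$ *dense* on a pair of pieces $(B_0,Z_0)$ if, for all pieces $B_1\subset B_0$ and $Z_1,\ldots,Z_m\subset Z_0$, there are $x<y$ in $B_1$ and $z_t\in Z_t$ with $c(x,y,z_t)=i$ for every $t$.

Suppose color 0 is dense on no pair. Then for any $(B_0,Z_0)$ there is a piece $B_1\subset B_0$ in which every pair $x<y$ has color 1 with some point of $Z_0$. Applying this successively to $Z_1,\ldots,Z_m$ shows that color 1 is dense on $(B,Z)$. So some color $i$ is dense on some pair.

Starting from that pair, maintain finite families of $B$-pieces and $Z$-pieces. In each round, treat the $B$-pieces in turn. By density and local constancy, the current one can be replaced by two subpieces $P<Q$, and every $Z$-piece shrunk, so that $c=i$ whenever $x\in P$, $y\in Q$, and $z$ lies in a $Z$-piece. End the round by replacing each $Z$-piece with two disjoint subpieces.

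Let the diameters tend to zero. The two limit sets are Cantor sets, and every pair in the first is separated in some round. □

**Proof of Theorem 1:** We use only labels 1 and 2, and write $\bar k$ for the label other than $k$. Replacing $g$ by its $\{1,2\}$-valued rule from Definition 2 cannot increase the error, so assume that $g$ is two-valued. All points will lie on a line, identified with $\mathbb R$.

When $x$ is understood, write $\mathcal S\Rightarrow k$ for $g(x,\mathcal S)=k$. By (1), $\mathcal S$ and $M\mathcal S$ give the same prediction. If $|\mathcal S|=n\ge2$ and $e\in\mathcal S$, then

$$e+(n-1)e'\Rightarrow k\ \text{ for every other example }e'\quad\text{implies}\quad\mathcal S\Rightarrow k,\tag{A.1}$$

because the multisets on the left sum to $(n-1)\mathcal S$.

A Borel function on $\mathbb R^m$ has a continuous restriction to a comeager set [12, Theorem 8.38]. By the Kuratowski–Mycielski theorem [12, Theorem 19.1], given countably many comeager sets $R_i\subset\mathbb R^{m_i}$, some Cantor set has all its $m_i$-tuples of distinct points in $R_i$, for every $i$. Hence there is a Cantor set $C$ on whose tuples of distinct points all the functions

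$$g(x,(y,k)),\qquad g(x,(y,k)+M(z,l))$$

are locally constant. All sets below lie in $C$.

*Step 1: Weak and strong sides.* Say that $y$ is on side 0 of $x$ if $y<x$, and on side 1 if $y>x$. Call a Cantor set $B$ *$(o,k)$-weak* if there are $m\ge1$, a label $l$, and a Cantor set $Z$ disjoint from $B$ such that

$$(y,k)+m(z,l)\Rightarrow\bar k$$

for all $z\in Z$ and all $x,y\in B$ with $y$ on side $o$ of $x$. This property passes to Cantor subsets of $B$.

Treat the four pairs $(o,k)$ in turn, passing to a weak subset whenever one exists. We obtain a Cantor set $A$ such that, for each pair, either $A$ is $(o,k)$-weak or none of its Cantor subsets is. We say accordingly that $k$ is *weak* or *strong* on side $o$.

*Step 2: If a label is weak on both sides, then (a) holds.* Let $k$ be such a label, with witnesses $(m_o,l_o,Z_o)$ for $o=0,1$. Pass to pieces so that $A,Z_0,Z_1$ are disjoint and $g(x,(z,l_o))$ is constant on $A\times Z_o$.

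If this constant is $k$, then (1) forces $(y,k)\Rightarrow\bar k$ for all $x,y\in A$ with $y$ on side $o$ of $x$. In that case discard $Z_o$, and otherwise retain it. Put nonatomic measures on $A$ and the retained sets, with $\mu(Z_o)=2m_o\mu(A)$. Label $A$ by $k$ and $Z_o$ by $l_o$, so that $L^*=0$.

With probability tending to one, each retained $Z_o$ contains at least $m_o$ times as many examples as $A$. For a test point in $A$, group each example of $A$ on side $o$ with $m_o$ examples of $Z_o$, or leave it alone if $Z_o$ was discarded. Every group and every leftover example predicts $\bar k$. By (1), so does the whole sample. Hence $\liminf_nL_n\ge\mu(A)>0$.

We may now assume that each label is strong on some side. Two cases remain.

- *Case I.* Some label $k$ is strong on both sides. Put $l=\bar k$.
- *Case II.* Each label is strong on exactly one side. Put $k=1$ and $l=2$. Let $o$ be the strong side of $k$. Let $o'$ be the weak side of $l$, with witness $(m_*,l_*,Z)$.

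*Step 3: A Cantor set on which deeper examples dominate.* Put $M_j=2^{2^j}$. We construct Cantor sets $B_w\subset A$, indexed by binary words, with $B_{w0}<B_{w1}$ contained in $B_w$ and with diameters tending to zero.

At level $j$, before splitting, shrink the sets so that the following holds. If $x,y\in B_w$ and a label $a$ is strong on the side of $x$ containing $y$, then

$$(y,a)+M(z,b)\Rightarrow a\qquad(1\le M\le M_j,\ b\in\{1,2\})\tag{A.2}$$

for every $z$ in any other set of level $j$. In Case II we also require this for $z\in Z$, shrinking $Z$ at each level.

There are finitely many requirements per level. For each, Lemma 1 makes the prediction constant, and strength excludes the value $\bar a$. Further shrinking preserves the requirements already met.

Identify the limit set with $\{0,1\}^{\mathbb N}$. For the rest of this proof, $\Delta$ denotes common prefix length in these coordinates. Then (A.2) holds whenever $\Delta(x,z)<\Delta(x,y)=j$. In Case II it also holds, with $j=\Delta(x,y)$, for a point $z=z_*$ in the intersection of the successive sets $Z$.

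Let $Y$ be as in (b). Since $L_n=\varepsilon+(1-2\varepsilon)\Pr(g=k)$, it suffices to find $\mu$ with $\limsup_n\Pr(g=k)\ge\kappa\varepsilon$.

*Step 4: Case I.* Let $\mu$ have independent fair digits. Suppose exactly one example maximizes $\Delta(X,\cdot)$, that it has label $k$, and that the maximum $j$ satisfies $M_j\ge n$. Then (A.1) and (A.2) give $g=k$. Therefore

$$\Pr(g=k)\ge\varepsilon\sum_{j:M_j\ge n}n2^{-j-1}(1-2^{-j})^{n-1}.$$

Take $n=\lfloor\lambda2^r\rfloor$, where $\lambda$ maximizes $\Theta$, and let $r\to\infty$. For each fixed $i\in\mathbb Z$, the term $j=r-i$ tends to $2^{i-1}\lambda e^{-2^i\lambda}$. Fatou's lemma gives the bound $\kappa\varepsilon$.

*Step 5: Case II.* We first show that examples labeled $l$ on its weak side are outweighed at any depth. Let $j_n=O(\ln\ln n)$ be the least $j$ with $M_j\ge nm_*$. Suppose the digits of $x$ in positions $j_n+1,\ldots,2j_n$ are not all equal, and let $y$ be on side $o$ with $\Delta(x,y)\ge2j_n$. We claim that

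$$(y,k)+(n-1)(y',l)\Rightarrow k\quad\text{for every }y'\text{ on side }o'\text{ of }x.\tag{A.3}$$

The digit condition provides a point $u$ on the strong side of $l$ with $j_n\le\Delta(x,u)<2j_n$. By (A.2),

$$(u,l)+(n-1)m_*(z_*,l_*)\Rightarrow l.$$

If (A.3) failed, the sum of this multiset and the one in (A.3) would predict $l$. But that sum equals

$$\big[(y,k)+(u,l)\big]+(n-1)\big[(y',l)+m_*(z_*,l_*)\big].$$

The first bracket predicts $k$ by (A.2), and the second predicts $k$ by weakness. This contradicts (1) and proves (A.3).

Next we define $\mu$. Let $N=1000$, let $h$ be a digit to be chosen, and put $\bar h=1-h$. Consider the $N$ blocks

$$h,\quad\bar hh,\quad\ldots,\quad\bar h^{N-2}h,\quad\bar h^{N-1},$$

in this order. Generate an address by concatenating independent uniform blocks. Each digit has conditional probabilities at least $1/N$, so the digit condition holds for $X$ with probability tending to one.

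Take $n+1=N^r/10$ and pool $X$ with the training points. Call a point *exposed* if no other point shares its first $r$ blocks, while some other point shares its first $r-1$ blocks and has a later $r$-th block. A given point shares its first $r$ blocks with another with probability at most $0.1$. Its $r$-th block is among the last 100 with probability $0.1$. Otherwise, the later blocks are all unoccupied with probability at most $(1-100N^{-r})^n\le e^{-9}$. So each point is exposed with probability greater than $3/4$. The $\Delta$-nearest neighbors of an exposed point are exactly the points with those later blocks, and they lie on its side $\bar h$.

Let $E$ be the event that some training point $y$ on side $o$ of $X$ shares the first $r-1$ blocks of $X$, and every other training point $y'$ with $\Delta(X,y')\ge\Delta(X,y)$ lies on side $o'$. We choose $h$ so that $\Pr(E)\ge3/4$.

- If $o'=o$, take $\bar h=o$. Then $E$ holds whenever $X$ is exposed.
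- If $o'\ne o$, take $h=o$. Map each exposed point to the adjacent pooled point on its side $\bar h$. This map is injective, and $E$ holds when $X$ is in its image. Exchangeability gives the bound.

For large $r$ we have $r-1\ge2j_n$. Let $W$ count the training points that share the first $r-1$ blocks of $X$, so that $\mathbb EW\le100$. Given positions satisfying $E$, the probability that $y$ has label $k$ and the rest of these points have label $l$ is at least $\varepsilon(1-\varepsilon W)$. When this happens and the digit condition holds, every example other than $(y,k)$ is covered by (A.2) or (A.3), so (A.1) gives $g=k$. Hence

$$\limsup_n\Pr(g=k)\ge\varepsilon(3/4-100\varepsilon)\ge0.74\,\varepsilon>\kappa\varepsilon.$$

This proves the alternative. Statement (a) gives $\rho(g)=\infty$, and (b) gives $\rho(g)\ge1+\kappa$ on letting $\varepsilon\to0$. □

Theorem 2 rests on two lemmas. The first bounds how often nearest neighbors can be unique.

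**Lemma 2.** *There is a function $U$ on $[0,\infty)$ with $0\le U(\lambda)\le\kappa\lambda$ and*

$$U(a+b)\ge U(a)+U(b)+2ab\,e^{-a-b}\qquad(a,b\ge0).\tag{A.4}$$

**Proof:** Split $\lambda\Theta(\lambda)=V(\lambda)+D(\lambda)$, where

$$V(\lambda)=\sum_{j\le0}2^{j-1}\lambda^2e^{-2^j\lambda},\qquad D(\lambda)=\sum_{j\ge1}2^{j-1}\lambda^2e^{-2^j\lambda}.$$

Shifting the index gives

$$V(2m)=2V(m)+2m^2e^{-2m},\qquad D(m)=m^2e^{-2m}+\tfrac12D(2m).\tag{A.5}$$

Set $U=V$ on $[0,4]$ and $U(\lambda)=\kappa\lambda-D(\lambda)$ for $\lambda>4$. Then $0\le V\le U\le\kappa\lambda-D$ everywhere. We may assume $a\ge b>0$. Write $q(t)=t^2e^{-t}$.

*Suppose $a+b\le4$.* Put $a=m+s$ and $b=m-s$, so that $m\le2$. By (A.5), inequality (A.4) reads

$$V(m+s)+V(m-s)-2V(m)\le2s^2e^{-2m}.$$

Equality holds at $s=0$ and $s=m$. It is therefore enough to show that the left side divided by $s^2$ is nondecreasing on $(0,m]$. Direct expansion gives

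$$\frac{q(m+s)+q(m-s)-2q(m)}{s^2}=e^{-m}\big(H(s)^2-2\big),$$

where

$$H(s)=\frac{(m+s)e^{-s/2}-(m-s)e^{s/2}}{s}=\sum_{i\ge0}\frac{4i+2-m}{(2i+1)!}\Big(\frac s2\Big)^{2i}.$$

For $m\le2$ all coefficients are nonnegative, so the quotient is nondecreasing. The same follows for $V$, which is a positive combination of functions $q(\beta\lambda)$ with $\beta\le1$.

*Suppose $a+b>4$.* Since $U\le\kappa\lambda-D$, with equality at $a+b$, it suffices to prove

$$D(a)+D(b)\ge D(a+b)+2ab\,e^{-a-b}.\tag{A.6}$$

The function $q$ decreases on $[2,\infty)$ and is convex on $[4,\infty)$. Hence $D$ decreases on $[1,\infty)$ and is convex on $[2,\infty)$. If $b\ge1$, then (A.6) follows from (A.5) and the inequalities

$$a^2e^{-2a}+b^2e^{-2b}\ge2ab\,e^{-a-b},\qquad \tfrac12\big[D(2a)+D(2b)\big]\ge D(a+b).$$

If $b<1$, then $a>3$. Thus $D(a)\ge D(a+b)$ and $2ae^{-a}\le6e^{-3}<0.3$. It remains to check that $e^bD(b)/b\ge0.3$. With $\chi(t)=te^{-t}$, we have $D(b)/b=\frac12\sum_{j\ge1}\chi(2^jb)$.

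For $b\ge1/2$, the first term gives $e^bD(b)/b\ge\chi(b)\ge\chi(1/2)>0.3$. For $b<1/2$, some $2^jb$ with $j\ge1$ lies in $[1/2,1)$. That term and the next two give

$$D(b)/b\ge\tfrac12\big[\chi(1/2)+\chi(2)+\chi(4)\big]>0.3.\qquad\square$$

The second lemma concerns a *successive vote* on a list of nonempty groups of labels. Start with $T_0=\{1,\ldots,K\}$, and let $T_i$ consist of the members of $T_{i-1}$ with the most votes in group $i$. The winner is any member of the last set.

For a probability vector $\eta$, numbered so that $\eta_1$ is largest, the *regret* of a winner $k$ is $\eta_1-\eta_k$. Put

$$p=1-\eta_1,\qquad\sigma=\sum_{k\ge2}\eta_k^2,\qquad e_1=p-p^2-\sigma,\qquad e_2=\min\{0.7p,\ 2.5(p^2+\sigma)\}.$$

**Lemma 3.** *For every $\eta$ and $\gamma>0$ there are $\Lambda,\delta>0$ with the following property. Suppose the groups contain at least $\Lambda$ labels in total, all labels are independent, and those in each group have a common law within $\ell_1$-distance $\delta$ of $\eta$. Then the expected regret is at most $e_1+\gamma$ if the first group has one label, and at most $e_2+\gamma$ otherwise.*

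**Proof:** A single first label is the winner. Its expected regret is at most $\eta_1-\sum_k\eta_k^2+\delta=e_1+\delta$.

For the other case, first consider an ideal vote with infinitely many groups, all with law $\eta$. Every member of $T_1$ has positive probability. Each later group separates two given survivors with probability at least the smallest positive $\eta_k$, as one sees by conditioning on all but one of its labels. Hence $T_r$ is a singleton with probability tending to one as $r\to\infty$, uniformly in the group sizes.

Let $O=\{k:\eta_k=\eta_1\}$ and $\eta(T)=\sum_{k\in T}\eta_k$. We claim that $\eta(T_i\cap O)/\eta(T_i)$ is a submartingale. Given $T_i=T$, let $T'$ be the next set and put

$$\pi_k=\mathbb E\big[\mathbf 1\{k\in T'\}\,\eta_k/\eta(T')\big].$$

Fix $j\in T\cap O$ and $k\in T$ with $\eta_k>0$. Outcomes in which both survive contribute to $\pi_j$ and $\pi_k$ in the ratio $\eta_j:\eta_k$. If $k$ survives and $j$ does not, exchange these two labels throughout the group. This injection multiplies the probability by at least $\eta_j/\eta_k$, and it gives $j$ a share at least as large as $k$ had. Thus $\pi_j/\eta_j\ge\pi_k/\eta_k$. Since $\sum_k\pi_k=1$, the claim follows.

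Consequently,

$$\Pr(\text{winner}\notin O\mid T_i=T)\le\eta(T\setminus O)/\eta(T),\tag{A.7}$$

and the right side is at most $p$ when $1\in T$. Let $w=\Pr(\text{winner}\notin O)$. The expected regret is at most $(1-p)w$, and we show that $(1-p)w\le e_2$.

If $p\ge0.3$, this follows from $w\le p$. Otherwise $O=\{1\}$. Let $N\ge2$ be the size of the first group.

- For $N=2$, (A.7) gives $w\le p^2+\sum_{k\ge2}2\eta_1\eta_k^2/(\eta_1+\eta_k)\le p^2+2\sigma$.
- For $N=3$, losing requires two wrong labels, so $w\le3p^2$. Separating three wrong labels, exactly two equal wrong labels, and a three-way tie involving class 1 also gives $w\le p^3+3\sigma+3p^3$.
- For $N\ge4$, class 1 wins with more than half the votes, and loses with probability at most $p$ with exactly half. So $w$ is at most the probability of a wrong majority among $2\lfloor N/2\rfloor+1\ge5$ votes. For $p<1/2$ this decreases along odd numbers of votes (Condorcet's jury theorem). Hence $w\le10p^3$.

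Since $\sigma\le p^2$ and $p<0.3$, each case gives both $w\le3p^2$ and $(1-p)w\le2.5(p^2+\sigma)$. The first of these implies $(1-p)w\le0.63p$. Thus $(1-p)w\le e_2$.

We now transfer this to the actual vote. Choose $r$ so that the ideal $T_r$ is a singleton with probability at least $1-\gamma/4$. Choose $N_0$ so that, for all small $\delta$, a group of at least $N_0$ labels gives every class in $O$ more votes than every class outside $O$, with probability at least $1-\gamma/4$. Put $\Lambda=rN_0$ and require $\Lambda\delta\le\gamma/4$.

Compare the actual vote with an ideal one having the same initial group sizes. Let $\tau$ be the number of initial groups smaller than $N_0$, capped at $r$. Their labels can be coupled to agree with probability at least $1-\gamma/4$. Either $\tau=r$, or group $\tau+1$ exists and has at least $N_0$ labels. Outside an event of probability $\gamma$, therefore, each vote has its winner in $O$ exactly when the common set $T_\tau$ meets $O$. The actual expected regret is thus at most $(1-p)w+\gamma$. □

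**Proof of Theorem 2:** Let $r_n(x)$ be the expected regret of $g^*$ at $x$, so that $L_n-L^*=\int r_n\,d\mu$. Let $\theta_n(x)$ be the probability that $\max_i\Delta(x,X_i)$ is finite and attained exactly once. Define $p(x),e_1(x),e_2(x)$ from $\eta(x)$.

*Step 1: A pointwise bound.* We show that for $\mu$-almost every $x$,

$$r_n(x)\le\theta_n(x)e_1(x)+(1-\theta_n(x))e_2(x)+o(1).\tag{A.8}$$

At an atom, the examples located at $x$ decide, so $r_n(x)\to0$ by the law of large numbers.

Otherwise let $C_j=\{y:\Delta(x,y)\ge j\}$ and $m_j=\mu(C_j)$, so that $m_j\downarrow0$. The points with $m_j<3^{-j}$ have measure at most $(2/3)^j$. By the Borel–Cantelli lemma and martingale convergence, almost every such $x$ satisfies

$$m_j\ge3^{-j}\ \text{ for large }j,\qquad\int_{C_j}\|\eta(y)-\eta(x)\|_1\,d\mu(y)=o(m_j).$$

Fix $\gamma>0$, and take $\Lambda,\delta$ from Lemma 3 for $\eta(x)$. Put $\Lambda'=\max\{2\Lambda,4/\gamma\}$. Let $J$ be the largest index with $nm_J\ge\Lambda'$, and note that $J\to\infty$. By Chebyshev's inequality, $C_J$ contains at least $\Lambda$ examples with probability at least $1-\gamma$.

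Group these examples by the shells $C_j\setminus C_{j+1}$, deepest first. For large $n$,

$$n<\Lambda'3^{J+1}<2^{2J-1}.$$

One example in shell $j\ge J$ therefore outweighs all shallower examples together. Hence $g^*$ predicts a winner of the successive vote on these groups.

Given the shell of each example, the labels are independent, and their laws are the shell averages of $\eta$. Call a shell *bad* if its average is farther than $\delta$ from $\eta(x)$. The bad shells within $C_j$ have total mass $b_j=o(m_j)$.

If shell $J$ is not bad, then $b_J=b_{J+1}$. If it is bad, then $m_J-m_{J+1}=o(m_J)$. In both cases $b_J=o(m_{J+1})=o(1/n)$. With probability tending to one, then, no bad shell in $C_J$ is occupied. Lemma 3 gives (A.8), because $\gamma$ was arbitrary.

*Step 2: Averaging.* Write $\mu(v)$ for the mass of the addresses with prefix $v$. Let $Q$ be the set of addresses with a given prefix $w$, and assume $\mu(Q)>0$. Summing over the common prefix of the test point and its unique nearest neighbor gives

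$$\int_Q\theta_n\,d\mu=\sum_{v\text{ extending }w}2n\,\mu(v0)\mu(v1)(1-\mu(v))^{n-1}+o(1).$$

The sum includes $v=w$, and the finitely many shorter prefixes account for the $o(1)$.

Bound the last factor by $e^{-(n-1)\mu(v)}$, and apply (A.4) with $a=(n-1)\mu(v0)$ and $b=(n-1)\mu(v1)$. The partial sums telescope. Since $U\ge0$, the whole sum is at most

$$\frac n{(n-1)^2}\,U\big((n-1)\mu(Q)\big)\le\frac n{n-1}\,\kappa\,\mu(Q).$$

Functions of finitely many digits are dense in $L^1(\mu)$, and $0\le\theta_n\le1$. Hence $\limsup_n\int\theta_nf\,d\mu\le\kappa\int f\,d\mu$ for every integrable $f\ge0$.

Take $f=(e_1-e_2)_+$. By (A.8) and bounded convergence,

$$\limsup_nL_n-L^*\le\int\max\{e_2,\ \kappa e_1+(1-\kappa)e_2\}\,d\mu.$$

We have $e_2\le0.7p\le\kappa p$. Also, since $\kappa>5/7$,

$$\kappa e_1+(1-\kappa)e_2\le\kappa p-\big[\kappa-2.5(1-\kappa)\big](p^2+\sigma)\le\kappa p.$$

Finally, $\int p\,d\mu=L^*$. □

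**Proof of Theorem 3:** Let $B_t$ be the closed ball about $x$ of radius $t^{-1/d}$, and put $a(t)=\mu(B_t)$. By the differentiation lemmas in [6], for $\mu$-almost every $x$ we have $\liminf_{t\to\infty}t\,a(t)>0$, and the average of $\eta_k$ over $B_t$ tends to $\eta_k(x)$. Fix such an $x$.

Put $A(T)=\int_0^Ta(t)\,dt$. Then $A(T)\to\infty$, and $Ta(T)\le A(T)\le T$ because $a$ is nonincreasing and at most one. By continuity, for large $n$ we can choose $T=T(n)\to\infty$ with $e^T\sqrt T=nA(T)$.

The probability that some example with mark above $T$ contributes at $x$ is at most $ne^{-T}a(T)\le T^{-1/2}$. The contribution of the other examples to $\phi_k$ has mean

$$n\int_0^T\!\int_{B_t}\eta_k\,d\mu\,dt=nA(T)\big(\eta_k(x)+o(1)\big),$$

and variance at most $e^TnA(T)=(nA(T))^2T^{-1/2}$. Hence $\phi_k/(nA(T))\to\eta_k(x)$ in probability for every $k$. The expected regret at $x$ tends to zero, and bounded convergence gives $L_n\to L^*$. □

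**Proof of Theorem 4:** At a fixed $x$, the difference $\phi_1-\phi_2$ is a random walk $S_n$ with i.i.d., almost surely finite steps $W$. The rule predicts 1 when $S_n\ge0$. We use two classical facts.

- If $\sum_nn^{-1}\Pr(S_n\ge0)<\infty$, then $S_n\to-\infty$ almost surely (Spitzer [15]).
- If $\mathbb E|W|=\infty$, then $S_n\to-\infty$ almost surely if and only if the following holds (Erickson [10]):

$$\int_{(0,\infty)}\frac{w}{\mathbb E\min(W^-,w)}\,\Pr(W\in dw)<\infty.\tag{A.9}$$

Suppose the series in the theorem converges for the empty box and for every box with rational corners. By Tonelli's theorem, there is an interior point $x$ such that, for all these boxes,

$$\sum_nn^{-1}\Pr(\text{the prediction at }x\text{ is not the Bayes label})<\infty.\tag{A.10}$$

For $I=\emptyset$, Spitzer's theorem gives $S_n\to-\infty$. The law of $W$ under any box has a density between $1/3$ and $3$ with respect to its law under the empty box.

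If $\mathbb E|W|=\infty$, then (A.9) therefore holds under every box. If $\mathbb E|W|<\infty$, then $\mathbb EW<0$ under the empty box, and by dominated convergence also under every sufficiently small box. In either case, $S_n\to-\infty$ under some rational box containing $x$. The Bayes label at $x$ is then 1, which contradicts (A.10). □
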